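# Finite-Horizon Upper and Lower Bounds for Online Over-the-Air Federated Learning with Energy Harvesting

Claude

*Autonomous unpublished manuscript*

***Abstract*—The convergence bound of over-the-air federated learning (FL) weights the aggregation error of round $t$ by $(1-\delta)^{T-1-t}$, where $T$ is the horizon and $\delta$ is the contraction rate. We minimize this weighted error online for energy harvesting devices with battery capacity $B$ and a fixed gradient normalization. Channels and energy arrivals are mutually independent i.i.d. sequences with unknown laws. Our algorithm meets the battery constraints on every sample path. For $T\ge\delta^{-1}\ln(1/\delta)$, its normalized expected cost exceeds the offline optimum by $\mathcal O(1/B+\sqrt\delta)$. The constant depends only on the ratio of the largest per-round energy to the smallest training energy, and not on the numbers of devices and antennas. For integer $B$ between an absolute constant and $1/\delta$, no online policy with one receive beam has a better worst-case order, even if it knows the laws. The algorithm calls an exact per-round solver. We remove this requirement by allowing a space-time code with fewer than $16K$ extra channel uses per round for $K$ devices, and obtain the same guarantee in expected polynomial time.**

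***Index Terms*—Federated learning, over-the-air computation, energy harvesting, online optimization, lower bounds.**

## I. Introduction

Over-the-air computation (AirComp) lets a base station (BS) average many gradients in one transmission, and energy harvesting (EH) lets devices train without external charging. When the two are combined, the BS must decide in each round who transmits, at what power, and with which receive beam. The batteries couple these decisions over time, and late rounds affect the final model more than early ones.

An *et al.* [1] formulate this problem for a multi-antenna BS and treat it by Lyapunov optimization [2]. Their performance result [1, Proposition 3] is a time-average gap of $\mathcal O(1/V)$ with virtual queues of size $\mathcal O(V)$, where $V$ is a tuning parameter. In related work, the authors in [3] optimize a weighted convergence bound with the channels known in advance. The authors in [4] give finite-horizon bounds in which the energy budget holds approximately. Recent studies of FL with EH use Markov decision processes [5] or unit batteries [6].

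Stronger guarantees are known when all rounds have equal weight. Huang and Neely [7] obtain a time-average gap of $\mathcal O(1/B)$ under hard battery constraints, and a smaller gap under additional structure. For online linear programming with i.i.d. replenishment, Chen *et al.* [8] prove regret $\tilde{\mathcal O}(\sqrt T)$ and a lower bound $\Omega(\sqrt T)$. Related results cover replenishable budgets [9] and trading with storage proportional to the horizon [10]. For time-varying rewards, the authors in [11]–[13] use dual prices to follow a spending plan, with a budget that is supplied in advance.

### A. Motivation and Contributions

The guarantee in [1] leaves three issues open. First, the exponential weights are summable. Dividing the objective by $T$ and letting $T\to\infty$ therefore gives zero for every policy of bounded cost, including one that never transmits. Second, the analysis covers a relaxation of the battery constraint. Third, it assumes exact solutions of a per-round problem that includes a transceiver design which [1] notes is NP-hard. The results in [7]–[13] do not cover growing weights together with a finite, randomly replenished battery.

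We address all three issues, for independent i.i.d. channels and arrivals and a fixed gradient normalization.

- We prove a finite-horizon gap of $\mathcal O(1/B+\sqrt\delta)$ to the offline optimum for $T\ge\delta^{-1}\ln(1/\delta)$, under hard battery constraints and with an exact per-round solver (Proposition 2). The bound has no logarithmic factor. It needs no knowledge of the laws and no lower bound on the harvesting rate.
- We prove a matching worst-case lower bound for single-beam policies, for large integer $B\le1/\delta$ (Proposition 3). To our knowledge, these are the first matching bounds for the exponentially weighted problem.
- We attain the upper bound in expected polynomial time, against the same benchmark, by allowing space-time coded aggregation (Proposition 4).

Pricing energy by a battery deficit comes from [7], an initial charging phase appears in [8], and following a learned plan comes from [11], [12]. The new part is to learn a whole battery trajectory and track it with a loss that does not grow with $T$. Our lower bound uses the regret decomposition of [14]. Orthogonal designs [15] have been used for higher-rank multicast beamforming [16], [17] and for AirComp [18], [19]. We combine them with a scheduling rule that does not increase any device's expected energy use.

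### B. Organization and Notation

Section II gives the model and Section III the problem. Section IV presents the algorithm and the two bounds. Section V gives the polynomial-time design, and Section VI concludes. Proofs are in the Appendix.

For $u,v\in\mathbb R^K$, we write $\langle u,v\rangle=K^{-1}\sum_k u_kv_k$. Inequalities, minima, $(\cdot)^+$, and the addition of scalars act on vectors entrywise.

## II. System Model

### A. FL Model

A BS with $M$ antennas and $K$ single-antenna devices minimize $F=K^{-1}\sum_kF_k$ over $\mathbb R^d$. In round $t\in\{0,\dots,T-1\}$, the BS forms a gradient estimate $\hat g^t$ and sets $w^{t+1}=w^t-\gamma\hat g^t$.

### B. Over-the-Air Gradient Aggregation

Let $\zeta=\sqrt{\kappa/d}$, where $\kappa$ is the gradient bound in Assumption 3. Device $k$ forms $s_k=\nabla F_k(w^t)/\zeta$, clipped so that $\|s_k\|^2\le d$. In [1], the normalizer is an empirical standard deviation, which depends on earlier decisions. We fix it so that the offline problem depends only on the channels and arrivals.

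A *single-beam action* consists of a device set $\mathcal S$, a beam $m\in\mathbb C^M$, and scalars $b_k$ with $|b_k|^2\le P_k$. Given channels $h=(h_1,\dots,h_K)$, it produces

$$\hat g_j=\frac{\zeta}{|\mathcal S|}\,\mathrm{Re}\Big[m^{\mathsf H}\Big(\sum_{k\in\mathcal S}h_kb_ks_{k,j}+\boldsymbol n_j\Big)\Big],\qquad j=1,\dots,d, \tag{1}$$

with independent noise $\boldsymbol n_j\sim\mathcal{CN}(0,\sigma^2I)$, $\sigma>0$. The idle action $\mathcal S=\emptyset$ gives $\hat g=0$.

### C. Energy Update Model

A scheduled device spends $x_k=\ell_k+\tau|b_k|^2$, where $\ell_k$ is its training energy and $\tau$ is the duration of $d$ symbols. Other devices spend nothing. Let $e_k^t$ be the energy offered to battery $k$ after charging losses and the charging-rate limit.

We choose the energy unit so that $e_k^t\le1$ and $\ell_k+\tau P_k\le1$, and assume $\ell=\min_k\ell_k>0$. Starting from any $E^0\in[0,B]^K$, the battery levels obey

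$$x^t\le E^t,\qquad E^{t+1}=\min\{B,\ E^t-x^t+e^t\}. \tag{2}$$

This is the model in [1, (14)–(16)].

**Assumption 1** (Random Inputs). *The sequences $\{h^t\}$ and $\{e^t\}$ are each i.i.d. over rounds and are independent of each other. Dependence across devices is arbitrary.*

An online policy acts on the past and the current channels. It knows the system parameters, but not the two laws. We write $\bar e=\mathbb E[e^t]$.

## III. Convergence Analysis and Problem Formulation

### A. Convergence Analysis

The next two assumptions serve only to convert aggregation errors into training loss.

**Assumption 2** (Smoothness). *$F$ is $L$-smooth with minimum $F^\star$, and $0<\gamma\le1/L$.*

**Assumption 3** (Gradient Conditions). *On a set $\mathcal W\subseteq\mathbb R^d$, we have $\|\nabla F_k\|^2\le\kappa$ for all $k$, and $\|\nabla F\|^2\ge2\mu(F-F^\star)$.*

Put $\delta=\gamma\mu\in(0,1)$, $\Delta=1-\delta$, and $p_t=\delta\Delta^{T-1-t}$. The weights increase to $p_{T-1}=\delta$ and sum to at most one. The cost of an action is

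$$C=4\Big(1-\frac{|\mathcal S|}K\Big)^2+\frac1{|\mathcal S|}\sum_{k\in\mathcal S}|m^{\mathsf H}h_kb_k-1|^2+\frac{\sigma^2\|m\|^2}{|\mathcal S|^2}, \tag{3}$$

with $C=4$ for the idle action. The cost of a policy is $J=\mathbb E\sum_tp_tC^t$. The following is [1, Proposition 2] in our notation, localized to $\mathcal W$.

**Proposition 1.** *Under Assumptions 2 and 3, an action taken at $w^t\in\mathcal W$ satisfies*

$$\mathbb E\|\hat g^t-\nabla F(w^t)\|^2\le2\kappa C^t, \tag{4}$$

*conditionally on the past, the channels, and the action. Every policy satisfying (4) obeys*

$$\mathbb E\big[(F(w^T)-F^\star)\mathbf 1\{w^0,\dots,w^{T-1}\in\mathcal W\}\big]\le\Delta^T(F(w^0)-F^\star)+\frac\kappa\mu J. \tag{5}$$

*Proof.* See Appendix A. □

**Remark 1.** The last two terms of (3) are both divided by $|\mathcal S|$ in [1, (21)], and both by $|\mathcal S|^2$ in [1, (39)]. Our choice makes (4) valid for correlated gradients. Propositions 2 and 3 hold for all three conventions, with the same proofs.

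### B. Problem Formulation

Up to the factor $\kappa/\mu$, problem $\mathscr P_2$ of [1] is to minimize $\sum_tp_tC^t$ over single-beam actions subject to (2). Our benchmark is

$$J^\star=\mathbb E\Big[\min\sum_{t=0}^{T-1}p_tC^t\Big], \tag{6}$$

where the minimization sees all channels and arrivals in advance.

## IV. Proposed Online Optimization Algorithm

### A. Problem Transformation

Given energy prices $\lambda\in[0,\Lambda]^K$, the per-round problem is

$$\underset{\mathcal S,\,m,\,\{b_k\}}{\text{minimize}}\quad C+\langle\lambda,x\rangle\qquad\text{subject to}\quad|b_k|^2\le P_k. \tag{7}$$

It plays the role of [1, (35)]. As in [1, Proposition 3], this section assumes that it is solved exactly.

Let $n=\lceil T/2\rceil$. A *plan* is a sequence $u=(u^n,\dots,u^{T-1})$ of consumption vectors in $[0,1]^K$. Under a constant arrival vector $r$, its battery trajectory is

$$\beta^n=E^n,\qquad\beta^{t+1}=\min\{B,\ \beta^t-u^t+r\}. \tag{8}$$

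Let $\mathcal U(r)$ be the set of plans whose trajectory stays nonnegative. Unrolling (8) shows that it is the polytope defined by

$$\sum_{t=n}^{s'}(u^t-r)\le E^n,\qquad\sum_{t=s}^{s'}(u^t-r)\le B,\qquad n\le s\le s'<T. \tag{9}$$

### B. Planning and Lyapunov Tracking

The early rounds carry little weight, so we use them to charge the batteries and collect samples. We then learn a plan and compress its trajectory to leave a reserve $R$. The price of energy grows with the distance by which a battery lies below this target.

**Algorithm 1.** Set $\epsilon=\sqrt\delta$, $R=\min\{B,1/\epsilon\}$, $\theta=R/B$, and $\Lambda=57/\ell$.

1. *Charging.* Stay idle in rounds $0,\dots,n-1$. Record the channels and the average arrival $\hat e$. Set $r=(1-\epsilon)\hat e$.
2. *Planning.* Set $\lambda^{t,0}=0$ for $n\le t<T$. For $i=0,\dots,n-1$:
   - Let $(u^{t,i})_t$ maximize $\sum_{t\ge n}p_t\langle\lambda^{t,i},u^t\rangle$ over $\mathcal U(r)$.
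   - For each $t\ge n$, solve (7) for the recorded channel $h^i$ at price $\lambda^{t,i}$. Call the resulting consumption $x^{t,i}$.
   - Let $\lambda^{t,i+1}$ be the projection of $\lambda^{t,i}+\frac{\Lambda}{\sqrt n}(x^{t,i}-u^{t,i})$ onto $[0,\Lambda]^K$.

   Set $\bar u^t=\frac1n\sum_iu^{t,i}$, and let $\beta$ be the trajectory (8) of $\bar u$.
3. *Tracking.* In round $t\ge n$, compute

$$q^t=\big(R+(1-\theta)\beta^t-E^t\big)^+,\qquad\lambda^t=\Lambda\min\Big\{1,\frac{q^t}{R-1}\Big\}. \tag{10}$$

   Apply a solution of (7) for $h^t$ at price $\lambda^t$.

### C. Theoretical Performance Analysis

Our main result is the following.

**Proposition 2.** *Let Assumption 1 hold, with $B\ge2$, $\delta\le1/4$, and $T\ge2$. Algorithm 1 has the following properties.*

a) *It satisfies (2) on every sample path.*

b) *Its cost satisfies*

$$J\le J^\star+\Lambda\Big(\frac4B+11\sqrt\delta+\frac3{\sqrt T}\Big)+4\Delta^{\lfloor T/2\rfloor}. \tag{11}$$

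c) *If $T\ge\delta^{-1}\ln(1/\delta)$, then $J\le J^\star+\Lambda(4/B+16\sqrt\delta)$.*

*Proof.* See Appendix B. □

The horizon in part (c) is about twice the time needed for the factor $\Delta^T$ in (5) to fall to $\sqrt\delta$. The next result shows that both terms in part (c) are necessary.

**Proposition 3.** *There are absolute constants $c>0$ and $B_0$ with the following property. For every $\delta$, every integer $B\in[B_0,1/\delta]$, and every $T\ge5/\delta$, there is an instance satisfying Assumption 1, with $K=M=1$ and $\ell\ge1/2$, on which every feasible online single-beam policy has*

$$J\ge J^\star+c\Big(\frac1B+\sqrt\delta\Big). \tag{12}$$

*The policy may be randomized, know both laws, and observe the current arrival.*

*Proof.* See Appendix C. □

When both sets of conditions hold, the minimax gap over instances with $\ell\ge1/2$ is therefore $\Theta(1/B+\sqrt\delta)$.

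**Remark 2.** A policy whose actions do not depend on $T$, such as that of [7], cannot achieve this gap. Take $K=1$, $h^t=0$, $\ell=1/2$, $e^t=1/4$, and an integer $E^0=B=1/\delta$. Scheduling the last $2B$ rounds gives $J^\star\le1+3\exp(-2)<1.41$ for $T\ge2B$. A policy independent of $T$ schedules at most half of the rounds in the long run, so the Cesàro means of its costs $J$ over $T$ have lower limit at least $2.5$. Its gap thus exceeds one for infinitely many $T$, whereas that of Algorithm 1 is $\mathcal O(\sqrt\delta)$.

## V. Proposed Polynomial-Time Design

We now enlarge the set of transceivers so that (7) can be replaced by a convex problem. The benchmark remains (6). Proposition 3 makes no claim about this larger class.

### A. Convex Per-Round Problem

Let $z_k$ be a scheduling probability, $a_k$ an alignment level, and $\pi_k$ a mean power. Following the semidefinite relaxation of [20], replace $mm^{\mathsf H}$ by a matrix $X\succeq0$. With $\bar a=\langle1,a\rangle$ and $\bar z=\langle1,z\rangle$, define

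$$\tilde C=\frac12\Big(1-\bar a+\frac{1-\bar z}2\Big)^2+\frac{1-\bar z}{2K}+\frac{\sigma^2\,\mathrm{tr}X}{K^2},\qquad\tilde x_k=\ell_kz_k+\tau\pi_k. \tag{13}$$

The new per-round problem is the semidefinite program

$$\begin{aligned}\text{minimize}\quad&\tilde C+\langle\lambda,\tilde x\rangle\\ \text{subject to}\quad&0\le a_k\le z_k\le1,\quad0\le\pi_k\le P_kz_k,\\&a_k^2\le\pi_k\,h_k^{\mathsf H}Xh_k,\quad X\succeq0.\end{aligned} \tag{14}$$

### B. Scheduling and Space-Time Aggregation

Let $\nu=\min\{\lceil M/2\rceil,\lceil\log_2(8K)\rceil\}$. Given a feasible point of (14), we first find beams $m_1,\dots,m_{2\nu}$ such that

$$\sum_i|m_i^{\mathsf H}h_k|^2\ge h_k^{\mathsf H}Xh_k\ \ \text{for all }k,\qquad\sum_i\|m_i\|^2\le4\,\mathrm{tr}X. \tag{15}$$

If $2\nu\ge M$, we factor $X=\sum_im_im_i^{\mathsf H}$. Otherwise, we draw the beams independently from $\mathcal{CN}(0,3X/(2\nu))$ and repeat until (15) holds.

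The Hurwitz–Radon construction [15] gives $2\nu$ real matrices of order $2^\nu$ such that

$$A_iA_j^{\mathsf T}+A_jA_i^{\mathsf T}=2\cdot\mathbf 1\{i=j\}\,I. \tag{16}$$

Pad $s_k$ with zeros to the next multiple of $2^\nu$, and let the matrices act blockwise.

Schedule the devices independently, device $k$ with probability $z_k$. Put $\alpha_k=a_k/\sqrt{z_k}$ if it is scheduled and $\alpha_k=0$ otherwise. With $f_{k,i}=m_i^{\mathsf H}h_k$, a device with $\alpha_k>0$ transmits

$$\frac{\alpha_k}{\|f_k\|^2}\sum_if_{k,i}^*A_i^{\mathsf T}s_k. \tag{17}$$

Let $y_i$ be the sequence received through beam $m_i$. The BS takes as $\hat g$ the first $d$ entries of $(\zeta/K)\,\mathrm{Re}\sum_iA_iy_i$.

### C. Performance and Computation Complexity

**Proposition 4.** *Under the conditions of Proposition 2, run Algorithm 1 with $\Lambda=3/\ell$ and with (14) in place of (7). Fix $z_k=0$ whenever $\lambda_k=\Lambda$, and solve (14) to additive accuracy $\sqrt\delta/4$. Use $\tilde x$ for planning and (17) for transmission. Then:*

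a) *The constraints (2) always hold, and the mean transmit power of device $k$ in each round is at most $P_k$.*

b) *The cost $\tilde J=\mathbb E\sum_tp_t\tilde C^t$ satisfies Proposition 2(b) and (c), with the same $J^\star$.*

c) *Under Assumptions 2 and 3, (4) and (5) hold with $\tilde C$ and $\tilde J$.*

*Proof.* See Appendix D. □

The algorithm solves $\mathcal O(T)$ linear programs and $\mathcal O(T^2)$ semidefinite programs, all of polynomial size. Finding the beams takes at most eight trials in expectation. The expected running time is thus polynomial in $K$, $M$, $d$, $T$, and the input precision. Padding adds fewer than $2^\nu<16K$ channel uses per round, and none when $M=4$ and $4$ divides $d$.

## VI. Conclusions

For independent i.i.d. channels and arrivals, we obtained a finite-horizon gap of $\mathcal O(1/B+\sqrt\delta)$ under hard battery constraints, once $T\ge\delta^{-1}\ln(1/\delta)$. This order is minimax optimal among single-beam policies for large integer $B\le1/\delta$. Space-time aggregation attains the same upper bound in expected polynomial time. The study is theoretical, and we have not optimized the constants. Sharp bounds for shorter horizons and for temporally correlated inputs are not addressed here.

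## Appendix

### A. Proof of Proposition 1

The idle action has squared error at most $\kappa$. Otherwise, let $g_{\mathcal S}$ be the average of the scheduled gradients. The coefficients of the local gradients in $g_{\mathcal S}-\nabla F$ have absolute sum $2(1-|\mathcal S|/K)$. Hence $\|g_{\mathcal S}-\nabla F\|^2$ is at most $\kappa$ times the first term of (3). By (1) and Cauchy–Schwarz, $\mathbb E\|\hat g-g_{\mathcal S}\|^2$ is at most $\kappa$ times the other two terms. This gives (4).

Smoothness and $\gamma\le1/L$ give

$$F(w^{t+1})\le F(w^t)-\frac\gamma2\|\nabla F(w^t)\|^2+\frac\gamma2\|\hat g^t-\nabla F(w^t)\|^2.$$

Let $Y_t$ be the left side of (5) at time $t$. Subtract $F^\star$, multiply by $\mathbf 1\{w^0,\dots,w^t\in\mathcal W\}$, and take expectations. This yields $Y_{t+1}\le\Delta Y_t+\gamma\kappa\,\mathbb E[C^t]$, and (5) follows by iteration.

### B. Proof of Proposition 2

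*1) Feasibility.* We show that a minimizer of (7) never schedules a device with $\lambda_k=\Lambda$. Suppose that it does, and let $s=|\mathcal S|$. Comparison with the idle action gives $C\le4$, so the last two terms of (3) total at most $8s/K$.

Remove device $k$. The first term of (3) rises by at most $8/K$. If $s=1$, the other terms disappear. If $s\ge2$, they rise by at most

$$\frac{8s}K\Big(\frac{s^2}{(s-1)^2}-1\Big)\le\frac{48}K.$$

The energy term falls by at least $\Lambda\ell/K=57/K$, which contradicts optimality.

Since $\mathcal U(r)$ is convex, $\bar u\in\mathcal U(r)$. Thus the target $R+(1-\theta)\beta^t$ lies in $[R,B]^K$. If $E_k^t<1$, then $q_k^t>R-1$, so $\lambda_k^t=\Lambda$ and $x_k^t=0$. Otherwise, $x_k^t\le1\le E_k^t$. This proves (a).

*2) Preliminaries.* From now on, sums over $t$ run from $n$ to $T-1$ and have at most $n$ terms. Let $D(\lambda)$ be the expectation over $h$ of the optimal value of (7), and define

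$$G(u)=\max_{\lambda\in[0,\Lambda]^K}\{D(\lambda)-\langle\lambda,u\rangle\},\qquad u\in\mathbb R^K.$$

The function $G$ is convex, and

$$G(v)\le G(u)+\Lambda\langle1,(u-v)^+\rangle. \tag{18}$$

We have $\mathrm{Var}(\hat e_k)\le\bar e_k/n$, and $(y-b)^+\le y^2/(4b)$ for $b>0$. Hence, for every $a>0$,

$$\mathbb E\big(|\hat e_k-\bar e_k|-a\bar e_k\big)^+\le\frac1{4an}. \tag{19}$$

The case $\bar e_k=0$ is trivial, here and below.

*3) A good plan exists.* Let $\mathcal F$ be generated by the first $n$ arrivals. Let $C^{\star t}$ and $x^{\star t}$ be the costs and consumptions of an offline optimum, and put $u^{\star t}=\mathbb E[x^{\star t}\mid\mathcal F]$.

Since $h^t$ is independent of $\mathcal F$, we have $\mathbb E[C^{\star t}\mid\mathcal F]+\langle\lambda,u^{\star t}\rangle\ge D(\lambda)$ for all $\lambda$. Therefore

$$J^\star\ge\mathbb E\sum_tp_tG(u^{\star t}).$$

Idling maximizes the battery level, so the offline level at time $n$ is at most $E^n$. Summing (2) over intervals and conditioning on $\mathcal F$ gives $u^\star\in\mathcal U(\bar e)$. By (9), the plan $v=(1-2\epsilon)u^\star$ then lies in $\mathcal U(r')$, where $r'=(1-2\epsilon)\bar e$. Let $\beta'$ be its trajectory under $r'$, and let $\eta=(r'-r)^+$.

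Define a plan $u$ and its trajectory $\beta''$ under $r$ recursively by $u^t=\min\{v^t,\beta''^t+r\}$. Then $u\in\mathcal U(r)$. Put $\chi^t=(\beta'^t-\beta''^t)^+$, so that $\chi^n=0$. Since $v^t\le\beta'^t+r'$, we have $v^t-u^t\le\chi^t+\eta$. Equation (8) then gives

$$\chi^{t+1}\le\chi^t+\eta-(v^t-u^t).$$

Summing yields $\sum_t(v^t-u^t)\le n\eta$. By (19), $\mathbb E[\eta_k]\le1/(4\epsilon n)$. Using (18) and $p_t\le\epsilon^2$, we obtain

$$\mathbb E\min_{u\in\mathcal U(r)}\sum_tp_tG(u^t)\le J^\star+\Lambda\Big(2\epsilon+\frac\epsilon4\Big). \tag{20}$$

*4) The learned plan is nearly as good.* Let $\bar x^{t,i}$ be the conditional mean of $x^{t,i}$ given $\mathcal F$ and $h^0,\dots,h^{i-1}$. A solution of (7) at one price is feasible at every other price. Hence, for all $\lambda$,

$$D(\lambda)\le D(\lambda^{t,i})+\langle\lambda-\lambda^{t,i},\bar x^{t,i}\rangle. \tag{21}$$

Averaging over $i$ gives

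$$\begin{aligned}D(\lambda)-\langle\lambda,\bar u^t\rangle\le{}&\frac1n\sum_i\big[D(\lambda^{t,i})-\langle\lambda^{t,i},u^{t,i}\rangle\big]\\&+\frac1n\sum_i\langle\lambda-\lambda^{t,i},x^{t,i}-u^{t,i}\rangle\\&+\frac1n\sum_i\langle\lambda-\lambda^{t,i},\bar x^{t,i}-x^{t,i}\rangle.\end{aligned}$$

By the choice of $u^{t,i}$, the $p_t$-weighted sum of the first term is at most $\sum_tp_tG(u^t)$ for every $u\in\mathcal U(r)$.

The second term is the average regret of projected gradient ascent [21]. In the norm induced by $\langle\cdot,\cdot\rangle$, the box has diameter $\Lambda$ and the gradients have norm at most one. Telescoping the squared distances to $\lambda$ bounds this term by $\Lambda/\sqrt n$, uniformly in $\lambda$.

In the third term, the part containing $\lambda^{t,i}$ has mean zero. The entries of $\bar x^{t,i}-x^{t,i}$ are martingale differences with variance at most $1/4$. The supremum over $\lambda$ of the remaining part therefore has mean at most $\Lambda/(2\sqrt n)$.

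Maximizing over $\lambda$ and using (20), we get

$$\mathbb E\sum_tp_tG(\bar u^t)\le J^\star+\Lambda\Big(\frac{9\epsilon}4+\frac3{2\sqrt n}\Big). \tag{22}$$

*5) The deficit stays small.* Put $\xi^t=x^t-e^t+(1-\theta)(r-\bar u^t)$, whose entries lie in $[-2,2]$. A full battery has zero deficit, so (2), (8), and (10) imply

$$q^{t+1}\le(q^t+\xi^t)^+. \tag{23}$$

Also, $q^n\le R$. While $q_k^j>R$, device $k$ is idle and $\xi_k^j\le r_k-e_k^j$. Considering the last time up to $t$ at which its deficit was at most $R$, we find

$$q_k^t\le R+2+\max_{n\le s\le t}\sum_{j=s}^{t-1}(r_k-e_k^j).$$

Split each summand as $[r_k-(1-\epsilon/2)\bar e_k]+[(1-\epsilon/2)\bar e_k-e_k^j]$. By (19), the first parts contribute at most $1/(2\epsilon)$ in expectation.

For the second parts we use Kingman's bound [22]: a random walk with i.i.d. steps of mean $-a<0$ and variance $v$ has expected supremum at most $v/(2a)$. Here $a=\epsilon\bar e_k/2$ and $v\le\bar e_k$, so they contribute at most $1/\epsilon$. Thus

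$$\mathbb E[q_k^t]\le R+2+\frac3{2\epsilon}. \tag{24}$$

*6) Weighted drift.* Define

$$\varphi(q)=\Lambda\int_0^{q^+}\min\Big\{1,\frac y{R-1}\Big\}\,dy,\qquad\Phi_t=\frac1K\sum_k\varphi(q_k^t).$$

Then $\lambda_k^t=\varphi'(q_k^t)$, the function $\varphi$ is nondecreasing, and $\varphi'$ is $\Lambda/(R-1)$-Lipschitz. By (23),

$$\Phi_{t+1}-\Phi_t\le\langle\lambda^t,\xi^t\rangle+\frac{2\Lambda}{R-1}.$$

Let $\hat u^t=(1-\theta)\bar u^t+\theta r+(\bar e-r)$. Conditioning on the history before round $t$ gives

$$\begin{aligned}\mathbb E[C^t+\Phi_{t+1}-\Phi_t\mid\text{past}]&\le D(\lambda^t)-\langle\lambda^t,\hat u^t\rangle+\frac{2\Lambda}{R-1}\\&\le G(\hat u^t)+\frac{2\Lambda}{R-1}.\end{aligned} \tag{25}$$

Let $\lambda^\circ$ attain the maximum in $G(r)$, so that $G(r)-G(\bar u^t)\le\langle\lambda^\circ,\bar u^t-r\rangle$. Convexity and (18) give

$$G(\hat u^t)\le G(\bar u^t)+\theta\langle\lambda^\circ,\bar u^t-r\rangle+\Lambda\langle1,(r-\bar e)^+\rangle.$$

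By (9), every suffix sum of $\bar u^t-r$ is at most $B$. The weights increase to $\delta$, so summation by parts gives $\sum_tp_t(\bar u^t-r)\le\delta B$. Moreover, $\mathbb E(r_k-\bar e_k)^+\le1/(2\sqrt n)$. Therefore

$$\mathbb E\sum_tp_tG(\hat u^t)\le\mathbb E\sum_tp_tG(\bar u^t)+\Lambda\Big(\delta R+\frac1{2\sqrt n}\Big). \tag{26}$$

A second summation by parts, with $0\le\varphi(q)\le\Lambda q^+$ and (24), gives

$$\mathbb E\sum_tp_t(\Phi_t-\Phi_{t+1})\le\delta\max_t\mathbb E[\Phi_t]\le\Lambda\delta\Big(R+2+\frac3{2\epsilon}\Big). \tag{27}$$

The charging rounds cost at most $4\Delta^{T-n}$. Combine (22) and (25)–(27), using $\delta R\le\epsilon$, $2\delta\le\epsilon$, and $2/(R-1)\le4/B+4\epsilon$. The result is

$$J\le J^\star+\Lambda\Big(\frac4B+\frac{43}4\epsilon+\frac2{\sqrt n}\Big)+4\Delta^{\lfloor T/2\rfloor}, \tag{28}$$

which implies (b). Under the condition in (c), $T^{-1/2}\le\epsilon$ and $4\Delta^{\lfloor T/2\rfloor}\le5\epsilon$. Since $\Lambda\ge3$, part (c) follows.

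### C. Proof of Proposition 3

*1) Reduction to counting.* Take $E^0=B$, Bernoulli$(1/2)$ arrivals, $\tau P_1=1/(2T)$, and $\ell=1-\tau P_1$. Transmitting at full power with the best beam uses one unit of energy. Relative to idling, it lowers the cost by

$$\rho_t=4-\frac1{1+P_1|h^t|^2/\sigma^2}.$$

The channel law can give this gain any distribution on $[3,4)$.

A set $\mathcal A$ of rounds can be served at full power if and only if

$$|\mathcal A\cap[s,s']|\le B+\sum_{t=s}^{s'-1}e^t\qquad\text{for all }s\le s'.$$

A feasible schedule at any powers satisfies these inequalities with an extra $1/2$ on the right, and hence satisfies them exactly by integrality. We may therefore assume that the policy uses full power and the best beam. Its battery levels are then integers.

Consider a path of nodes $0,\dots,T-1$, each of capacity $B$, with supply $B$ at node $0$ and $e^{t-1}$ at node $t\ge1$. The feasible sets are those whose nodes can simultaneously withdraw one unit each. Such sets form a matroid, namely a gammoid [23].

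The rank $\mathrm{rk}(\mathcal X)$ is attained by the *greedy rule*, which serves each round of $\mathcal X$ whenever the battery is nonempty. A maximum-weight independent set attains the rank of every upper level set of the weights. Let $\mathcal A$ be the policy's schedule, and put

$$\Gamma(\mathcal X)=\mathrm{rk}(\mathcal X)-|\mathcal A\cap\mathcal X|\ge0,\qquad\mathcal X_\vartheta=\{t:p_t\rho_t\ge\vartheta\}.$$

Then

$$J-J^\star=\int_0^\infty\mathbb E[\Gamma(\mathcal X_\vartheta)]\,d\vartheta. \tag{29}$$

Let $H=\lfloor1/(20\delta)\rfloor$, so that $\Delta^H\ge0.95$. For large $B_0$, $H$ is large and $\delta H\ge1/40$.

The *walk* of a set $\mathcal X$ from time $s$ is $Z_j=\sum_{t=s}^{s+j-1}(e^t-\mathbf 1\{t\in\mathcal X\})$. We use Donsker's theorem [24] and the fact that Brownian motion stays, with positive probability, in any tube around a continuous path from zero. Below, $c_1,c_2,\dots$ are positive absolute constants.

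*2) The case $B^2\le H/4$.* Let the gain be $3.8$ (high) with probability $1/2$, $3.4$ (medium) with probability $4/B$, and $3$ otherwise. Within the last $H$ rounds, $\mathcal X_\vartheta$ consists of

- the high rounds, for $\vartheta\in(3.4\delta,3.6\delta)$ (the *narrow* set);
- the high and medium rounds, for $\vartheta\in(3\delta,3.2\delta)$ (the *wide* set).

Fix either set $\mathcal X$. Let $W_t(y)$ be the largest number of its rounds that can be served from time $t$ and level $y$. Both $W_t(y)$ and $y-W_t(y)$ are nondecreasing in $y$. As in [14], the quantity $|\mathcal A\cap\mathcal X\cap[0,t)|+W_t(E^t)$ is nonincreasing in $t$, and its total drop is $\Gamma(\mathcal X)$.

The last $H$ rounds contain at least $H/(2B^2)$ disjoint windows of length $B^2$ that are each followed by $B^2$ further rounds. Fix one, say $[s,t)$. Run the greedy rule on it from level $E^s$, and call the final level $E'$.

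The greedy rule serves at least $(E^t-E')^+$ more rounds of $\mathcal X$ in the window than the policy. Indeed, its lead is initially zero, and each service and each arrival preserve the property that the lead is at least the positive part of the policy's level minus the greedy level. The drop over the window is thus at least

$$(E^t-E')^++W_t(E')-W_t(E^t). \tag{30}$$

Let $\mathcal P$ be the event that, for all $j\le B^2$, the narrow walk from $s$ is within $B/10$ of $2j/B$ and the wide walk is within $B/10$ of $-2j/B$. Scale space by $B$ and time by $B^2$. The narrow walk then converges to a Brownian motion of variance $1/2$, and the difference of the two walks converges to a line of slope $4$. Hence $\Pr(\mathcal P)\ge c_1$.

On $\mathcal P$, considering the last overflow or the last refusal of the greedy rule gives

$$\begin{aligned}\text{narrow:}\quad&E'\ge\min\Big\{Z_{B^2},\ B+\min_j(Z_{B^2}-Z_j)\Big\}\ge3B/4,\\ \text{wide:}\quad&E'\le\max\Big\{B+Z_{B^2},\ 1+\max_j(Z_{B^2}-Z_j)\Big\}\le B/4.\end{aligned}$$

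Now consider two events on the $B^2$ rounds starting at $t$. Each has probability at least $c_2$ and is independent of $(\mathcal P,E^t)$.

- *The narrow walk reaches $-B$ before exceeding $B/5$.* Greedy paths from any two levels in $[B/4,3B/4]$ then merge without overflow, so $W_t$ has slope one on this range. If $\mathcal P$ holds and $E^t\le B/2$, then (30) is at least $B/4-1$ for the narrow set.
- *The wide walk reaches $B$ before falling below $-B/5$.* Such paths then merge without refusing a round, so $W_t$ is constant on this range. If $\mathcal P$ holds and $E^t>B/2$, then (30) is at least $B/4-1$ for the wide set.

The two expected drops therefore total at least $c_1c_2(B/4-1)$ per window. By (29),

$$J-J^\star\ge0.2\,\delta\cdot\frac H{2B^2}\cdot c_1c_2\Big(\frac B4-1\Big)\ge\frac{c_3}B.$$

Since $\sqrt\delta\le1/B$ in this case, (12) follows.

*3) The case $B^2>H/4$.* Let the gain be $3\Delta^{-2H}<4$ (high) or $3$, with equal probability. All walks below are those of the high rounds. Put $a=\lfloor\sqrt H/20\rfloor$, so that $a\ge2$ and $10a<B$.

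Let $\mathcal Y_s$ consist of the high rounds in $[s,s+2H)$ and all rounds from $s+2H$ onward. Then $\mathcal X_\vartheta=\mathcal Y_s$ for $\vartheta\in(3p_{s+2H-1},3p_{s+2H}]$. We use the indices $s\in[T-4B-4H,\ T-4B-2H)$. They are positive because $T\ge5/\delta$ and $B\le1/\delta$. Their threshold intervals are disjoint, and each has length at least $3\delta^2\Delta^{5/\delta}\ge c_4\delta^2$.

Let $\mathcal Q$ be the event that at least $B$ of the last $4B$ rounds have no arrival. It has probability at least $1/2$. Suppose that $\mathcal Q$ holds and that the walk from $s$ stays in $[-8a,a]$ for $2H$ rounds. The greedy rule for $\mathcal Y_s$ starts round $s$ with a full battery. During those $2H$ rounds, its level stays at least $B-9a\ge1$, and it loses at most $a$ units to overflow. It has no later overflow and ends with at most one unit. Hence

$$\mathrm{rk}(\mathcal Y_s)\ge B+\sum_{t\ge s}e^t-a-1. \tag{31}$$

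Fix $s\in[T-4B-3H,\ T-4B-2H)$. Let $\mathcal P$ be the event that the walk from $s-H$ stays in $[-7a,a]$ for $H$ rounds and ends at or below $-5a$. Consider two continuations, each intersected with $\mathcal Q$.

- *The walk from $s$ stays in $[-a,a]$ for $2H$ rounds.* The policy serves at most $E^s+\sum_{t\ge s}e^t$ rounds from $s$ onward. By (31),
$$\Gamma(\mathcal Y_s)\ge(B-E^s)-a-1.$$
- *The walk from $s$ stays in $[-a,6a]$ for $H$ rounds and ends at or above $5a$.* During $[s,s+H)$, the policy loses at least $5a-(B-E^s)$ units to overflow or to rounds outside $\mathcal Y_{s-H}$. On $\mathcal P$, (31) applies at $s-H$, so
$$\Gamma(\mathcal Y_{s-H})\ge4a-1-(B-E^s).$$

The two lower bounds sum to $3a-2\ge2a$. One of them is therefore at least $a$, and which one is determined before round $s$.

Since $a/\sqrt H\to1/20$, Donsker's theorem bounds the probabilities of $\mathcal P$ and of both continuations below by absolute constants. The continuations are independent of $(\mathcal P,E^s)$. Consequently,

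$$\mathbb E[\Gamma(\mathcal Y_s)+\Gamma(\mathcal Y_{s-H})]\ge c_5a.$$

Summing over the $H$ values of $s$ in (29) gives $J-J^\star\ge c_4c_5\delta^2Ha\ge c_6\sqrt\delta$. Since $1/B\le2\sqrt{40\delta}$ in this case, (12) follows.

### D. Proof of Proposition 4

*1) The relaxation dominates every single-beam action.* Given $(\mathcal S,m,\{b_k\})$, set $X=mm^{\mathsf H}$. For $k\in\mathcal S$, set $z_k=1$, $\pi_k=|b_k|^2$, and $a_k=\min\{1,|m^{\mathsf H}h_kb_k|\}$. Set the remaining variables to zero, and take $X=0$ for the idle action. This point is feasible in (14), and $\tilde x=x$.

Let $\phi=1-|\mathcal S|/K$, and let $\psi^2$ be the second term of (3), with $\psi\ge0$. Cauchy–Schwarz gives $1-\bar a\le\phi+\psi$. Since $K\phi$ is an integer, $\phi/K\le\phi^2$. Thus

$$\tilde C\le\frac12\Big(\frac32\phi+\psi\Big)^2+\frac{\phi^2}2+\frac{\sigma^2\,\mathrm{tr}X}{K^2}\le\frac{11}4\phi^2+\psi^2+\frac{\sigma^2\,\mathrm{tr}X}{K^2}\le C. \tag{32}$$

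Next, take any feasible point of (14) and set $z_k=a_k=\pi_k=0$. This raises $\tilde C$ by at most $9z_k/(4K)+z_k/(2K^2)\le3z_k/K$. If $\lambda_k=\Lambda$, the energy term falls by at least $3z_k/K$. Fixing these variables at zero therefore does not change the optimal value.

*2) Beam selection.* For Gaussian beams, $\sum_i|m_i^{\mathsf H}h_k|^2$ equals $3h_k^{\mathsf H}Xh_k$ times the average of $2\nu$ independent unit exponential variables. By the Chernoff bound, this average is below $1/3$ with probability at most

$$\big(\exp(2/3)/3\big)^{2\nu}\le2^{-\nu}\le\frac1{8K}.$$

By Markov's inequality, the second condition in (15) fails with probability at most $3/4$. Each trial thus succeeds with probability at least $1/8$.

*3) Energy and error.* For every Hermitian matrix $Q$, (16) implies

$$\mathrm{Re}\sum_{i,j}Q_{ij}A_iA_j^{\mathsf T}=(\mathrm{tr}\,Q)I. \tag{33}$$

Take $Q=f_kf_k^{\mathsf H}$. The signal (17) then has squared norm $\alpha_k^2\|s_k\|^2/\|f_k\|^2$, which is at most $d\pi_k/z_k\le dP_k$ by (14) and (15). The realized energy of device $k$ is therefore at most one, vanishes when $z_k=0$, and has conditional mean at most $\tilde x_k$.

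The same identity shows that the signal part of $\hat g$ is $(\zeta/K)\sum_k\alpha_ks_k$. Taking $Q_{ij}=m_i^{\mathsf H}m_j$ shows that each noise entry has variance $\zeta^2\sigma^2\sum_i\|m_i\|^2/(2K^2)$. Hence, for $w^t\in\mathcal W$ and $\bar\alpha=\langle1,\alpha\rangle$, where $\alpha\in[0,1]^K$,

$$\frac1{2\kappa}\mathbb E\|\hat g-\nabla F(w^t)\|^2\le\frac12\mathbb E(1-\bar\alpha)^2+\frac{\sigma^2\,\mathrm{tr}X}{K^2}.$$

Since $a_k\le z_k$, we have $\mathbb E[\alpha_k]=a_k\sqrt{z_k}\ge a_k-(1-z_k)/2$. Also, $\mathrm{Var}(\alpha_k)=a_k^2(1-z_k)\le1-z_k$. By independence, the right side is at most $\tilde C$. This proves (c).

*4) The online guarantee.* Repeat Appendix B with $D$ defined by (14). Feasibility and (24) hold because realized energies are at most one and devices priced at $\Lambda$ are idle. This proves (a).

By (32), the offline single-beam optimum still satisfies $\mathbb E[C^{\star t}\mid\mathcal F]\ge G(u^{\star t})$, so (20) is unchanged. Inequality (25) persists because prices are nonnegative and realized energy has mean at most $\tilde x$. The solver error adds at most $\epsilon/4$ to each of (21) and (25). The idle point has $\tilde C\le4$.

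Thus (28) increases by at most $\epsilon/2\le\Lambda\epsilon/4$, which still gives (11). This proves (b).

## References

[1] Q. An, Y. Zhou, Z. Wang, H. Shan, Y. Shi, and M. Bennis, "Online optimization for over-the-air federated learning with energy harvesting," *IEEE Trans. Wireless Commun.*, DOI 10.1109/TWC.2023.3339298.

[2] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[3] X. Cao, G. Zhu, J. Xu, Z. Wang, and S. Cui, "Optimized power control design for over-the-air federated edge learning," *IEEE J. Sel. Areas Commun.*, vol. 40, no. 1, 2022.

[4] Y. Sun, S. Zhou, Z. Niu, and D. Gündüz, "Dynamic scheduling for over-the-air federated edge learning with energy constraints," *IEEE J. Sel. Areas Commun.*, vol. 40, no. 1, 2022.

[5] K. Zhang, X. Cao, and K. B. Letaief, "Decentralized federated learning with energy harvesting devices," arXiv:2602.14051, 2026.

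[6] F. Bagci, B. Tegin, M. Kazemi, and T. M. Duman, "Cluster-aware over-the-air federated learning with energy-harvesting devices: From global training to model personalization," arXiv:2608.01426, 2026.

[7] L. Huang and M. J. Neely, "Utility optimal scheduling in energy harvesting networks," arXiv:1012.1945, 2010.

[8] Y. Chen, Y. Zhou, B. Mo, J. Ying, Y. Ruan, and Z. Ye, "Online linear programming with replenishment," arXiv:2601.14629, 2026.

[9] E. F. Chiefari, F. E. Stradi, and A. Marchesi, "Online resource allocation with replenishable budgets," arXiv:2609.35384, 2026.

[10] J. Anunrojwong, A. Kumar, and R. Kumar, "Trading with the STARS: Algorithm design & spectrum of fundamental limits for trading with storage," arXiv:2610.07285, 2026.

[11] J. Jiang, X. Li, and J. Zhang, "Online stochastic optimization with Wasserstein based non-stationarity," arXiv:2012.06961, 2020.

[12] S. Balseiro, R. Kumar, V. Mirrokni, B. Sivan, and D. Wang, "Robust budget pacing with a single sample," arXiv:2302.02006, 2023.

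[13] F. E. Stradi, M. Castiglioni, A. Marchesi, N. Gatti, and C. Kroer, "No-regret learning under adversarial resource constraints: A spending plan is all you need!" arXiv:2506.13244, 2025.

[14] A. Vera and S. Banerjee, "The Bayesian prophet: A low-regret framework for online decision making," *Manage. Sci.*, vol. 67, no. 3, 2021.

[15] V. Tarokh, H. Jafarkhani, and A. R. Calderbank, "Space-time block codes from orthogonal designs," *IEEE Trans. Inf. Theory*, vol. 45, no. 5, 1999.

[16] S. X. Wu, W.-K. Ma, and A. M.-C. So, "Physical-layer multicasting by stochastic transmit beamforming and Alamouti space-time coding," arXiv:1305.2123, 2013.

[17] X. Wen, "Higher-rank transmit beamforming using space time block coding," doctoral dissertation, TU Darmstadt, 2016.

[18] J. Joung and J. Fan, "Over-the-air computation strategy using space-time line code for data collection by multiple unmanned aerial vehicles," *IEEE Access*, vol. 9, 2021.

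[19] Y.-S. Lee, K.-H. Lee, and B. C. Jung, "Space-time coded over-the-air computation with receive diversity for 6G massive IoT networks," *IEEE Wireless Commun. Lett.*, vol. 15, 2026.

[20] N. D. Sidiropoulos, T. N. Davidson, and Z.-Q. Luo, "Transmit beamforming for physical-layer multicasting," *IEEE Trans. Signal Process.*, vol. 54, no. 6, 2006.

[21] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[22] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.

[23] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[24] P. Billingsley, *Convergence of Probability Measures*, 2nd ed. Wiley, 1999.
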